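# Personalized PageRank dimensionality under preferential attachment: exact exponents and the limits of hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) attaches a probability vector to each of the $n$ nodes of a graph. To avoid computing them all, one can compute the vectors of a few *hubs* and approximate the rest by linear combinations. Vial and Subramanian proved that sublinearly many hubs of high in-degree suffice on certain configuration models. They left the optimal number of hubs open, and suggested that in-degree should also be the right criterion under preferential attachment.

We determine the optimal number, up to a factor $n^{o(1)}$, for directed linear preferential attachment with fixed out-degree $m\ge2$, restart probability $\theta/\log n$ and constant $l_1$ error $\epsilon$. The answer depends on an explicit model parameter $h$. If $h\le1$, hubs of highest in-degree attain the optimal exponent at every $\epsilon$. If $h>1$, they lose a polynomial factor on an explicit interval of errors. For the Barabási–Albert rule, these cases are $m\le7$ and $m\ge8$.

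For $h\le1$ we also find the exponent of the approximate rank of the PPR matrix, at every error except one critical value. Below that value, no low-rank approximation improves on the hub exponent. Above it, the rank drops from a power of $n$ to a constant, although the hub exponent is continuous.

## 1 Introduction

Citation graphs and other growing networks are often modeled by preferential attachment, in which new nodes tend to link to nodes that are already popular. A standard tool for search and recommendation on such graphs is Personalized PageRank (PPR), which gives each node $v$ a vector $\pi_v$ of relevance scores. These vectors have $n^2$ entries in total. Jeh and Widom [13] therefore proposed to compute $\pi_k$ only for $k$ in a set of hubs, and to build the other vectors from these.

Vial and Subramanian [16] called the number of vectors that must be computed the *dimensionality* of PPR. They bounded it by $n^{1-c}$ on a class of directed configuration models. Their bound rests on three choices: the basis consists of PPR vectors, the hubs are the nodes of highest in-degree, and the coefficients are those of Jeh and Widom. They asked for the true optimum, and suggested that the in-degree rule should carry over to preferential attachment.

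In this paper we measure what these choices cost on directed preferential attachment graphs, using the restart scaling of [16]. We prove a lower bound against all hub sets and all real coefficients, and we construct hubs that match its exponent. This identifies exactly when the in-degree rule has the optimal exponent. In a parameter range that includes Price's model, we also prove a matching lower bound against arbitrary subspaces, up to a critical error at which the rank collapses.

Section 2 gives definitions and Section 3 reviews earlier work. Section 4 states the results, Section 5 discusses their consequences for algorithms, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

Write $[x]=\{1,\dots,\lfloor x\rfloor\}$, $V_n=[n]$ and $\ell=\log n$. For a vector $q$ and $A\subset V_n$, let $q(A)=\sum_{u\in A}q(u)$, and let $q|_A$ be $q$ with its entries outside $A$ set to zero. We write $\mathbf 1_A$ for an indicator vector, $\mathbf 1_v=\mathbf 1_{\{v\}}$, and $qf$ for an inner product. The $l_1$ distance from $q$ to a subspace $U$ is $\operatorname{dist}(q,U)$.

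"W.h.p." means with probability tending to one. The notation $Y_n=n^{c+o(1)}$ means that $\log Y_n/\log n\to c$ in probability.

### 2.1 Directed preferential attachment

Fix an integer $m\ge2$ and a real $a>0$. Node 1 has $m$ self-loops. For $v=2,\dots,n$, node $v$ sends out $m$ edges, one at a time. Each edge ends at $u<v$ with probability proportional to $a$ plus the current in-degree of $u$. Multiple edges are kept.

The case $a=1$ is Price's model [15], and $a=m$ is the Barabási–Albert rule [3]. The in-degrees follow a power law with exponent $2+a/m$ [10]. We set

$$\chi=\frac{a}{m+a},\qquad h=\chi\log m .$$

### 2.2 Personalized PageRank

Let $P$ be the transition matrix of the walk $(X_j)$ that follows a uniformly chosen out-edge at each step. We use $\mathbf P_v$ and $\mathbf E_v$ for this walk started at $v$, with the graph held fixed. Let $\tau_A=\inf\{j\ge0:X_j\in A\}$.

As in [16], the restart probability is $\alpha=\theta/\log n$ for a constant $\theta>0$. The PPR vector $\pi_v$ is row $v$ of $\Pi=\alpha(I-(1-\alpha)P)^{-1}$. Thus

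$$\pi_v(u)=\mathbf E_v\sum_{j\ge0}\alpha(1-\alpha)^j1(X_j=u),\qquad \pi_v=\alpha\mathbf 1_v+(1-\alpha)\sum_uP(v,u)\pi_u. \tag{1}$$

For a hub set $K$, let $U_K=\operatorname{span}\{\pi_k:k\in K\}$. The Jeh–Widom estimate of $\pi_v$ is

$$\hat\pi_v=\sum_{k\in K}\mathbf E_v\big[(1-\alpha)^{\tau_K};X_{\tau_K}=k\big]\,\pi_k .$$

By the strong Markov property,

$$\|\pi_v-\hat\pi_v\|_1=1-\mathbf E_v(1-\alpha)^{\tau_K}. \tag{2}$$

### 2.3 Three notions of dimensionality

Fix $\epsilon\in(0,1)$. Following [16], the *cost* of a hub set $K$ is

$$|K|+\big|\{v\notin K:\operatorname{dist}(\pi_v-\alpha\mathbf 1_v,U_K)\ge\epsilon\}\big|.$$

We compare three quantities.

- $\Delta_n(\epsilon)$ is the least cost of any hub set. This is the dimensionality defined in [16].
- $\Delta_n^{\deg}(\epsilon)$ is the least cost, over all $j\ge1$, of the $j$ nodes of highest in-degree. Ties are broken by index.
- $R_n(\epsilon)$ is the least rank of a real matrix $L$ such that every row of $\Pi-\alpha I-L$ has $l_1$ norm below $\epsilon$.

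Once $\alpha<\epsilon$, we have $R_n(\epsilon)\le\Delta_n(\epsilon)\le\Delta_n^{\deg}(\epsilon)$.

## 3 Related work

The closest work is [16], together with its later version [17]. The dimensionality theorem there is an upper bound, for configuration models in which $n^{\kappa}$ nodes, $\kappa<1$, receive a constant fraction of all edges. PageRank under directed preferential attachment is studied in [1, 2, 11], but those results concern the values of global PageRank. We know of no earlier determination of the exponents of $\Delta_n$ or $R_n$ in this model.

Bordenave, Caputo and Salez [5] showed that the walk on a sparse directed configuration model forgets its starting point when its entropy reaches $\log n$. Caputo and Quattropani [6] extended this picture to PageRank. Our critical error comes from the same principle, applied to a walk whose available state space shrinks as it moves. We also borrow from [5] the use of several independent walks to bound moments of walk probabilities.

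We rely on the Pólya urn representation of Berger, Borgs, Chayes and Saberi [4]. It makes the visits of a walk independent, a phenomenon known for ancestors in random trees [9].

Our rank bound counts subspaces with sparse bases, an idea used by Golovnev, Regev and Weinstein [12] for the minrank of random graphs. Their count does not apply directly here: our errors may be dense, and the entries of $\Pi$ are functions of only $mn$ edges. We handle dense errors with a determinant argument of the kind used for greedy bases in [8]. We handle the dependence by an induction over the ages of nodes.

## 4 Dimensionality analysis

### 4.1 The exponents

Call $y$ the *level* of the node $n^y$. The following picture is only motivation, but it explains the formulas.

A walk needs about $\chi(1-y)\ell$ steps to descend from level 1 to level $y$. So a typical PPR vector puts mass about $w(y)$ on $[n^y]$, where

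$$\lambda=\theta\chi,\qquad w(y)=e^{-\lambda(1-y)}.$$

Using the oldest nodes as hubs should therefore give the exponent

$$\kappa(\epsilon)=\max\{0,\;1+\lambda^{-1}\log(1-\epsilon)\}.$$

On reaching level $y$, the walk has chosen among about $n^{h(1-y)}$ paths. It can forget its starting point once this number exceeds $n^y$. The critical level and error are thus

$$\kappa_*=\frac h{1+h},\qquad \epsilon_*=1-w(\kappa_*).$$

Below level $\kappa_*$, typical PPR vectors share a common part. To reproduce the part below level $y$ with $n^b$ hubs, one can average over hubs at level $y+(y-b)/h$. However, these hubs also contribute unwanted mass above level $y$. The best net gain is

$$\Gamma(b)=\max_{b\le y\le\max\{b,\kappa_*\}}w(y)\big(2-e^{\lambda(y-b)/h}\big).$$

We set $d(\epsilon)=\min\{b\in[0,1]:\Gamma(b)\ge1-\epsilon\}$.

**Claim 1.** *The function $\Gamma$ is continuous and strictly increasing on $[0,1]$. If $h>1$ and $\epsilon_*<\epsilon<1-e^{-\lambda}$, then $d(\epsilon)<\kappa(\epsilon)$. Otherwise $d(\epsilon)=\kappa(\epsilon)$.*

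*Proof.* See Appendix D.3. ∎

### 4.2 Main results

Throughout, $m\ge2$, $a>0$, $\theta>0$ and $b,\epsilon\in(0,1)$ are constants. The results rest on two lower bounds.

**Lemma 1.** *If $\epsilon<1-\Gamma(b)$, then w.h.p. every $K\subset V_n$ with $|K|\le n^b$ satisfies $\max_v\operatorname{dist}(\pi_v,U_K)>\epsilon$.*

**Lemma 2.** *If $h\le1$, $b>\kappa_*$ and $\epsilon<1-w(b)$, then w.h.p. every subspace $U\subset\mathbb R^n$ of dimension at most $n^b$ satisfies $\max_v\operatorname{dist}(\pi_v,U)>\epsilon$.*

Lemma 1 is proved in Appendix B. The main difficulty is cancellation between hub vectors, which we handle by reducing signed combinations to an optimal stopping problem.

Lemma 2 is proved in Appendix C, by induction over thin bands of levels. The argument has three steps.

1. Replace an arbitrary subspace by one from a fixed finite family.
2. For a fixed subspace, combine test vectors for older nodes into a test vector for a younger node.
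3. Show that the edges leaving the band contain enough randomness for a union bound over the family.

Matching constructions (Appendix D) give the following theorems.

**Theorem 1 (hubs).** *For every $\epsilon\in(0,1)$,*

$$\Delta_n(\epsilon)=n^{d(\epsilon)+o(1)},\qquad \Delta_n^{\deg}(\epsilon)=n^{\kappa(\epsilon)+o(1)}.$$

*Hence the in-degree rule loses a polynomial factor exactly when $h>1$ and $\epsilon_*<\epsilon<1-e^{-\lambda}$.*

**Theorem 2 (rank).** *If $h\le1$ and $\epsilon<\epsilon_*$, then $R_n(\epsilon)=n^{\kappa(\epsilon)+o(1)}$. For any $h$ and any $\epsilon>\epsilon_*$, there is a constant $C$ such that $R_n(\epsilon)\le C$ w.h.p.*

*Proofs.* See Appendix D.3. ∎

Since $\kappa(\epsilon_*)=\kappa_*>0$, for $h\le1$ the rank exponent jumps from $h/(1+h)$ to zero at $\epsilon_*$.

For example, take $a=m=4$ and $\theta=1$, so that $h=\log2$ and $\epsilon_*\approx0.256$. At $\epsilon=0.25$, all three dimensions have exponent about $0.42$. At $\epsilon=0.26$, the hub exponent is still about $0.40$, but the rank is bounded.

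### 4.3 Comments on assumptions

The condition $h\le1$ holds in Price's model for every $m$, and under the Barabási–Albert rule for $m\le7$. When the in-degree exponent is $2.1$, it holds for all $m\le e^{11}$. In Lemma 2, it ensures that the number of available edges grows with the level at least as fast as the effective support of a PPR vector.

The direction of the edges matters. In [16], the walk has a constant chance of hitting a hub at each step. Here it finds the hubs because it drifts toward old nodes. We make no claim about undirected preferential attachment.

## 5 Algorithmic implications

Suppose first that $h\le1$ or $\epsilon\le\epsilon_*$. For any constant $b\in(\kappa(\epsilon),1)$, the Jeh–Widom estimate with the $\lceil n^b\rceil$ nodes of highest in-degree is w.h.p. accurate at every node (Lemma 11). By Theorem 1, no choice of hubs and coefficients lowers this exponent. If $h\le1$ and $\epsilon<\epsilon_*$, Theorem 2 shows that no other basis lowers it either, even one chosen with full knowledge of the graph.

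For $\epsilon_*<\epsilon<1-e^{-\lambda}$, polynomial improvements exist. If $h\le1$, they require leaving the hub framework. If $h>1$, the optimal hub exponent is approached by the sets

$$K_b=V_n\cap\bigcup_{j\ge0}[2^j,2^j+n^b),\qquad b\downarrow d(\epsilon). \tag{3}$$

These sets take nodes of all ages, and do not depend on the edges at all.

Our lower bounds concern the number of basis vectors. They are not lower bounds on running time or on sparse storage.

## 6 Conclusions

We found the exponent of PPR dimensionality for directed preferential attachment, and the exact range in which the rule suggested in [16] attains it. For $h\le1$ and $\epsilon\ne\epsilon_*$, we also found the exponent of the approximate rank. We did not determine the rank when $h>1$ and $\epsilon<\epsilon_*$, nor at $\epsilon=\epsilon_*$. The $n^{o(1)}$ factors also remain open.

---

**Guide to the appendices.** Appendix A collects estimates used throughout. Appendices B and C prove Lemmas 1 and 2. Appendix D gives the constructions and deduces the theorems. All estimates are for large $n$, and constants in $O(\eta)$ depend only on $m,a,\theta$.

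## A Basic estimates

### A.1 Pólya urn representation

Let $\psi_1=1$, and let $\psi_u\sim\mathrm{Beta}(a,\,mu+a(u-1))$ for $u\ge2$ be independent. Given $\psi$, take independent variables $\xi_{e,u}\sim\mathrm{Bernoulli}(\psi_u)$, one for each edge $e$ and each $u$ smaller than the tail of $e$. Apart from the loops at node 1, let $e$ end at the largest $u$ with $\xi_{e,u}=1$.

This construction, due to [4], gives the graph of Section 2.1. Indeed, place each edge of $v$ by testing $u=v-1,v-2,\dots$ in turn. The tests at $u$ choose between $u$ and $[u-1]$ as a Pólya urn with initial weights $a$ and $mu+a(u-1)$. These urns are independent, and each is a Beta mixture of i.i.d. draws.

Let $\Omega_n$ be the event that $\psi_u\le\ell^2/u$ for all $u\le n$ and that, for all real $1\le x\le x'\le n$,

$$\Big|\sum_{x<u\le x'}\psi_u-\chi\log\frac{x'}x\Big|\le\log\ell,\qquad \frac1\ell\Big(\frac x{x'}\Big)^{\chi}\le\prod_{x<u\le x'}(1-\psi_u)\le\ell\Big(\frac x{x'}\Big)^{\chi}. \tag{4}$$

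This event holds w.h.p. For the first condition, use $\mathbb E\psi_u^j\le((a+j)/u)^j$ with $j=\lceil\ell\rceil$, Markov's inequality and a union bound. For (4), note that $\mathbb E\psi_u=\chi/u$ and $\mathbb E\psi_u^2=O(u^{-2})$ for $u\ge2$. Hence both $\sum_{u\ge2}(\psi_u-\chi/u)$ and $\sum_{u\ge2}(\psi_u+\log(1-\psi_u))$ converge almost surely.

From now on we fix $\psi\in\Omega_n$ and write $\mathbb P_n,\mathbb E_n$ for the conditional law. Our bounds are uniform in $\psi$. An event is *very likely* if its $\mathbb P_n$-probability is at least $1-n^{-\gamma}$, where $\gamma>0$ depends on the fixed constants but not on the nodes or levels involved. Starting laws of walks may depend on $\psi$ but not on the edges.

We often reveal the variables $\xi_{\cdot,u}$ in the order $u=n,n-1,\dots$. A walk started above $u$ uses exactly one edge from $(u,n]$ into $[u]$. Given the walk's own random choices, this edge is known before $\xi_{\cdot,u}$ is revealed. Consequently, *averaged over the graph, the walk visits the nodes $u$ below its start independently, with probabilities $\psi_u$.*

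We also *cut* the graph at a threshold $M$. An edge is *crossing* if it goes from $(M,n]$ into $[M]$. Let $\mathcal H_M$ be generated by the $\xi_{e,u}$ with $u>M$ and by the edges out of $[M]$. Given $\mathcal H_M$, the crossing edges are known, and their heads $u_e$ are i.i.d. with law

$$\mu_M(u)=\psi_u\prod_{u<j\le M}(1-\psi_j),\qquad u\in[M].$$

For $v>M$ and $\tau=\tau_{[M]}$, we have

$$\pi_v=\pi_v|_{(M,n]}+\sum_{e\text{ crossing}}c_{v,e}\,\pi_{u_e},\qquad c_{v,e}=\mathbf E_v[(1-\alpha)^\tau;\text{ the walk uses }e]. \tag{5}$$

The first term, the coefficients $c_{v,e}$, and the vectors $\pi_u$ for $u\le M$ are all $\mathcal H_M$-measurable. Also $\sum_ec_{v,e}=\pi_v([M])$.

### A.2 One and two walks

**Lemma 3.** *For each $\eta>0$ there is $\gamma>0$ such that, for all nodes $v=n^z$ and all $y\in[0,1]$,*

$$\mathbb E_n\mathbf P_v\big[\,|\tau_{[n^y]}-\chi(z-y)_+\ell|>\eta\ell\,\big]\le n^{-\gamma}.$$

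*If a starting law $\sigma$ is supported on levels within $\eta$ of $z$, then very likely $(\sigma\Pi)([n^y])=e^{-\lambda(z-y)_+}+O(\eta)$.*

*Proof.* If $v\le n^y$, the hitting time is zero. Otherwise it is one plus the number of visits to $(n^y,v)$, and the first claim follows from (4) and Chernoff's bound. The second follows from $\pi_v([n^y])=\mathbf E_v(1-\alpha)^{\tau_{[n^y]}}$ and Markov's inequality. ∎

Two walks *merge* at $u$ if both visit $u$, but they neither both start there nor arrive by the same edge. Walks are always independent given the graph.

**Lemma 4.** *(a) For any two starting nodes and $M\ge1$, the probability, averaged over the graph, of a merge above $M$ is at most $3\ell^4/M$.*

*(b) Let $\sigma$ be a starting law with $\sigma(u)\le\ell^2/u$ for all $u$, and let $H(u)=\mathbf P_\sigma[\text{the walk visits }u]$. Then w.h.p. $\sum_uuH(u)^2\le\ell^9$, and hence*

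$$H(A)^2\le\ell^9\sum_{u\in A}1/u\qquad\text{for all }A\subset V_n. \tag{6}$$

*Proof.* (a) If the smaller starting node exceeds $M$, a merge there has probability at most $\ell^2/M$. A merge at any other $u$ has probability at most $\psi_u^2$, and $\sum_{u>M}\psi_u^2\le2\ell^4/M$.

(b) Run two walks from $\sigma$. Suppose both start above $u$ and enter $[u]$ by the same edge. Tracing them backward shows that they start at the same node or merge above $u$. This has probability at most $4\ell^4/u$. Therefore

$$\mathbb E_n(H(u)-\sigma(u))^2\le\psi_u^2+4\ell^4\psi_u/u,$$

and so $\mathbb E_nH(u)^2\le\ell^7/u^2$. Markov's inequality gives the first claim, and Cauchy–Schwarz gives (6). ∎

### A.3 From each node to all nodes

The failure probabilities above are too large for a union bound over $V_n$. The next lemma replaces that union bound.

**Lemma 5.** *Let $F:V_n\to(-\infty,1]$ be random, with $F(v)$ determined by the edges out of $[v]$. Suppose that $F(v)\le\alpha+PF(v)$ for $v\ge2$, and that $\mathbb P_n[F(v)>0]\le n^{-\gamma}$ for all $v$, where $\gamma>0$ is constant. Then for each $\eta>0$, w.h.p. $\max_vF(v)\le\eta$.*

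*Proof.* The value $F(1)$ is deterministic, so $F(1)\le0$. Put $W_s(v)=\sum_{u\le v}\psi_un^{sF(u)}$. We show that for each $s\in\{\gamma,m\gamma,m^2\gamma,\dots\}$ there is a constant $C$ with $W_s(n)\le\ell^C$ w.h.p.

For $s=\gamma$, this follows from $\mathbb E_nW_\gamma(n)\le2\sum_u\psi_u=O(\ell)$.

Suppose it holds for $s$. Given the edges out of $[v-1]$, the $m$ heads of the edges of $v$ are independent, and each equals $u$ with probability at most $\psi_u$. Since $n^\alpha=e^\theta$, the conditional mean of $n^{smF(v)}$ is at most $e^{sm\theta}W_s(v-1)^m$. As $W_s(v-1)\le W_s(n)$,

$$\mathbb E_n\big[n^{smF(v)};\,W_s(n)\le\ell^C\big]\le e^{sm\theta}\ell^{Cm}. \tag{7}$$

Summing against $\psi_v$ and applying Markov's inequality proves the claim for $sm$.

Finally, (7) gives $\mathbb P_n[\max F>\eta]\le o(1)+O(n^{1-sm\eta}\ell^{Cm})$. Since $m\ge2$, we can take $sm\eta>1$. ∎

Our usual application is

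$$F(v)=\operatorname{dist}(\pi_v,U_v)-T(v). \tag{8}$$

Here $T\ge0$ is deterministic and nondecreasing, and $U_1\subset U_2\subset\cdots$ are subspaces with $U_v$ determined by the edges out of $[v]$. The inequality $F\le\alpha+PF$ then follows from (1).

## B Proof of Lemma 1

### B.1 Signed combinations and optimal stopping

**Lemma 6.** *Let $f:V_n\to[-1,1]$. Suppose that for every $k\in K$ and every stopping time $\zeta\le\infty$,*

$$\mathbf E_k\sum_{j<\zeta}\alpha(1-\alpha)^jf(X_j)\le0. \tag{9}$$

*Then $\operatorname{dist}(\pi_v,U_K)\ge\pi_vf$ for all $v$.*

*Proof.* Let $g(u)$ be the supremum over $\zeta$ of the expectation in (9), for the walk started at $u$. Then $0\le g\le1$ and $g=0$ on $K$. Taking one step before deciding when to stop shows that $g\ge\alpha f+(1-\alpha)Pg$.

Let $q=\beta\Pi$, with $\beta$ supported on $K$. From $q=\alpha\beta+(1-\alpha)qP$ we get $|q|\le\alpha|\beta|+(1-\alpha)|q|P$ entrywise. Hence

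$$\alpha|q|f\le\big(|q|-(1-\alpha)|q|P\big)g\le\alpha|\beta|g=0.$$

Since $\pi_v\ge0$, it follows that $\|\pi_v-q\|_1\ge\|\pi_v-|q|\|_1\ge\pi_vf-|q|f\ge\pi_vf$. ∎

### B.2 Late entries into a neighborhood

Fix $\eta\in(0,1-\kappa_*)$, and put

$$M=n^{\kappa_*+\eta},\qquad t=\lfloor\chi(1-\kappa_*)\ell\rfloor,\qquad t_0=\lceil\eta\log_mn\rceil.$$

Let $T_v$ be the set of edges whose tail can be reached from $v$ in at most $t$ steps. Since $h(1-\kappa_*)=\kappa_*$, we have $|T_v|\le2mn^{\kappa_*}$.

A walk *enters $T_v$ late* if, at some time at least $t_0$, it arrives by an edge $e$ at a node $u>M$ that is either $v$ or the head of an edge in $T_v\setminus\{e\}$. Let $\Phi(k,v)$ be the $\mathbf P_k$-probability of this event.

**Lemma 7.** *There is $\gamma>0$ such that w.h.p. $\Phi(k,v)\le n^{-\gamma}$ for all $k,v\in V_n$.*

*Proof.* Let $C=\lceil8/\eta\rceil$ and $J=(C+1)C^{C+1}$. Run $J$ walks from $k$. Call $u>M$ a *junction* if two distinct edges end at $u$, one used by a walk and the other used by a walk or belonging to $T_v$.

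Reveal the graph from the top down. Before $\xi_{\cdot,u}$ is revealed, we know which walk edges and which edges of $T_v$ go from $(u,n]$ into $[u]$. So $u$ is a junction with conditional probability at most $J(J+2mn^{\kappa_*})\psi_u^2$. These bounds sum over $u>M$ to at most $n^{-\eta/2}$. The probability of $C$ or more junctions is therefore at most $n^{-4}$. Similarly, the probability that some $u>M$ receives $C$ distinct walk edges is at most $n(J\ell^2/M)^C\le n^{-3}$.

Suppose neither event occurs. Late entries then take place at one of at most $C$ nodes, namely the junctions and $v$. Each such node is reached from $k$ by at most $C^C$ paths made of walk edges, because tracing a path backward offers a choice only at junctions. So if all $J$ walks enter late, some $C+1$ of them share their first $t_0$ edges. This has probability at most $J^{C+1}m^{-Ct_0}\le n^{-3}$.

Thus $\mathbb E_n\Phi(k,v)^J\le3n^{-3}$. Markov's inequality and a union bound over $(k,v)$ give the lemma with $\gamma=1/(2J)$. ∎

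### B.3 Completing the proof

Choose $y_0$ with $\Gamma(b)<w(y_0)<1-\epsilon$. Since $\Gamma\ge w$, we have $b<y_0<1$. By the definition of $\Gamma$ and continuity, we can take $\eta$ in Appendix B.2 so small that $b+2\eta<y_0$ and

$$w(y)\big(2+2\eta-e^{\lambda(y-b-\eta)/h}\big)\le w(y_0)\qquad\text{whenever }y_0<y\le\kappa_*+\eta. \tag{10}$$

Let $\sigma$ be uniform on the nodes in $(n/2,n]$. W.h.p. the conclusions of Lemmas 4(b) and 7 hold, and so do

$$\mathbf P_\sigma[\tau_{[M]}>t]=o(1),\qquad(\sigma\Pi)([n^{y_0}])=w(y_0)+o(1), \tag{11}$$

$$\pi_u((n^{y_0},n])\le1-w(y_0)/w(y)+\eta\qquad\text{for all nodes }u=n^y>n^{y_0}. \tag{12}$$

Here (11) follows from Lemma 3. For (12), use Lemmas 3 and 5, with every $U_v$ in (8) equal to the space of vectors supported on $[n^{y_0}]$.

None of these events involves a hub set. Fix a graph satisfying them, and any $K$ with $|K|\le n^b$.

**The test vectors.** Put $r(u)=\log_m(u/n^{b+\eta})$. Let $N$ be the set of nodes $u>n^{y_0}$ that can be reached from $K$ in fewer than $r(u)$ steps. For every $x$,

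$$|N\cap[x]|\le2|K|m^{r(x)}\le2xn^{-\eta}.$$

Summing over dyadic blocks gives $\sum_{u\in N}1/u=O(\ell n^{-\eta})$. By (6), the walk from $\sigma$ visits $N$ with probability $o(1)$.

Let $A_v$ consist of the nodes in $(n^{y_0},n]\setminus N$ that either lie in $[M]$ or can be reached from $v$ by a path of length at most $t$ avoiding $N$. Define $f_v=1$ on $A_v$, $f_v=0$ on $[n^{y_0}]$, and $f_v=-1$ elsewhere.

A walk from $v$ that avoids $N$ and reaches $[M]$ within $t$ steps never sees the value $-1$. By (11),

$$\sum_v\sigma(v)\,\pi_vf_v\ge1-w(y_0)-o(1)>\epsilon.$$

Fix $v$ with $\pi_vf_v>\epsilon$. By Lemma 6, it remains to check (9) for $f_v$.

**The stopping problem.** If $k\le n^{y_0}$, every term in (9) is zero. Otherwise $k\in N$, so $f_v(k)=-1$. We may assume $\zeta\ge1$. Let $\tau=\tau_{A_v}$. If $\tau$ is finite, then $\tau\ge r(X_\tau)$, and in particular $\tau\ge t_0$. There are three cases.

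1. *$\tau\ge\zeta$.* The sum in (9) is at most $-\alpha$.

2. *$\tau<\zeta$ and $X_\tau=n^y\le M$.* The walk is decreasing, so $f_v=-1$ before time $\tau$. Given the walk up to $\tau$, (12) and then (10) bound the conditional mean of the sum by
$$-1+(1-\alpha)^\tau\big(2+\eta-w(y_0)/w(y)\big)\le-\eta e^{-\lambda/h}\le-\alpha.$$
Here we used $(1-\alpha)^\tau\le e^{-\alpha r(X_\tau)}=e^{-\lambda(y-b-\eta)/h}$.

3. *$\tau<\zeta$ and $X_\tau>M$.* Either $X_\tau=v$, or $X_\tau$ is the head of an edge of $T_v$ whose tail is in $A_v$. The walk arrives from outside $A_v$, so it enters $T_v$ late. This has probability at most $n^{-\gamma}$, and the sum is at most 1.

The expectation in (9) is therefore at most $-\alpha+2n^{-\gamma}<0$. ∎

## C Proof of Lemma 2

For a subspace $U$ and $D\ge1$, define

$$\phi_{U,D}(q)=\max\{qf:\ f\perp U,\ \|f\|_\infty\le1,\ \|f\|_2^2\le D\}.$$

This is a seminorm, and $\phi_{U,D}(q)\le\operatorname{dist}(q,U)\le\|q\|_1$. By duality of norms,

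$$\phi_{U,D}(q)=\min\{\|q'\|_1+\sqrt D\|q''\|_2:\ q-q'-q''\in U\}. \tag{13}$$

### C.1 A finite family of subspaces (Step 1)

Let $\mathcal N(\rho,D)$ be the family of subspaces spanned by at most $2\rho\ell$ vectors from $\mathcal L=\{z\in D^{-1}\mathbb Z^n:\|z\|_1\le2\}$. Each such vector is a sum of $\lfloor 2D\rfloor$ terms from $\{0\}\cup\{\pm\mathbf 1_u/D:u\in V_n\}$. Hence

$$\log|\mathcal N(\rho,D)|\le4\rho D\ell\log(2n+1). \tag{14}$$

**Lemma 8.** *Let $1\le D\le n$ and $\dim U\le\rho$. There is $U'\in\mathcal N(\rho,D)$ such that, for all $D'\ge1$ and all $q$ with $\|q\|_1\le1$,*

$$\phi_{U',D'}(q)\le\phi_{U,D}(q)+9\sqrt{D'/D}.$$

*Proof.* Distances in this proof are Euclidean. Consider the vectors of $\mathcal L$ within $3/\sqrt D$ of $U$. Choose among them a maximal sequence $z_1,\dots,z_p$ in which each is farther than $7/\sqrt D$ from the span of its predecessors. Let $U'$ be their span, and note that $p\le n$.

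Put $r=\dim U$. We claim that $p\le2r\ell$, and may assume $p>2r$. The Gram determinant of the $z_j$ exceeds $(49/D)^p$. The $r$ largest eigenvalues of the Gram matrix are each at most $4p$. The others sum to at most $9p/D$, because every $z_j$ is within $3/\sqrt D$ of $U$. By the AM–GM inequality,

$$(49/D)^p\le(4p)^r(18/D)^{p-r}.$$

Thus $(49/18)^p\le n^{2r}$. Since $49/18>e$, the claim follows, and $U'\in\mathcal N(\rho,D)$.

Given $q$, take an optimal pair in (13). Then $\|q-q'\|_1\le2$ and $\|q''\|_2\le1/\sqrt D$. Round the entries of $q-q'$ toward zero to obtain $z\in\mathcal L$. The rounding error has entries at most $1/D$ in size and $l_1$ norm at most 2, so its Euclidean norm is at most $\sqrt{2/D}$.

Hence $z$ is within $3/\sqrt D$ of $U$, and by maximality it is within $7/\sqrt D$ of $U'$. So $q-q'$ is within $9/\sqrt D$ of $U'$. Now apply (13) to $U'$ and $D'$. ∎

### C.2 Combining test vectors (Step 2)

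Choose $y_0\in(b,1)$ with $1-w(y_0)>\epsilon$. Choose an integer $J$ so large that $\delta=(1-y_0)/J$ satisfies

$$b+5\delta<y_0,\qquad(1+\delta)\kappa_*<b.$$

For $0\le i\le J$, put

$$M_i=n^{y_0+i\delta},\qquad B=n^{h\delta(1+\delta)},\qquad D_i=(\ell B)^i,\qquad\rho_i=n^b\ell^{2(J-i)}.$$

Since $h(1-y_0)<\kappa_*$, we have $\ell^2D_J=o(n^b)$. Define

$$\Lambda_i=\inf_{\dim U\le\rho_i}\ \sum_v\mu_{M_i}(v)\,\phi_{U,D_i}(\pi_v)\in[0,1].$$

This quantity is determined by the edges out of $[M_i]$. We will show that, for each $i<J$, w.h.p.

$$\Lambda_{i+1}\ge1-e^{-\lambda\delta}+e^{-\lambda\delta}\Lambda_i-o(1). \tag{15}$$

Fix $i$. Write $M=M_i$, $\mathcal H=\mathcal H_M$, $\sigma=\mu_{M_{i+1}}$, $\tau=\tau_{[M]}$ and $D'=3BD_i$. Put $t=\lfloor\chi\delta(1+\delta)\ell\rfloor$, so that $m^t\le B$.

By (4), $\sigma([M_{i+1}n^{-\eta}])=o(1)$ for every fixed $\eta>0$. Also $\sigma(u)\le\psi_u\le\ell^2/u$. Lemmas 3 and 4 therefore show that w.h.p.

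$$\mathbf P_\sigma[\tau>t]=o(1),\qquad(\sigma\Pi)([M])=e^{-\lambda\delta}+o(1),\qquad\sum_{u>M}uH(u)^2\le\ell^9. \tag{16}$$

These quantities are $\mathcal H$-measurable. We condition on $\mathcal H$ and assume (16). For a fixed subspace $U$ with $\dim U\le\rho_i/2$, we now bound the conditional mean of

$$Y_U=\sum_v\sigma(v)\,\phi_{U,D'}(\pi_v).$$

For $v\in(M,M_{i+1}]$, let $S_v$ be the set of nodes above $M$ that can be reached from $v$ in fewer than $t$ steps. Then $|S_v|\le B$, and there are $p\le2B$ crossing edges with tail in $S_v$. Let $u_1,\dots,u_p$ be their heads and $c_1,\dots,c_p$ their coefficients in (5). Put

$$\tilde\pi_v=\pi_v|_{S_v}+\sum_{j=1}^pc_j\pi_{u_j}.$$

The vector $\pi_v-\tilde\pi_v$ is nonnegative and has mass at most $\mathbf P_v[\tau>t]$.

**The part above $M$.** Let $Q$ be the orthogonal projection onto $U_0=U+\operatorname{span}\{\mu_M\Pi\}$. Put $Z=\{u>M:Q(u,u)>(\ell B)^{-2}\}$. Since $\operatorname{tr}Q\le\rho_i$,

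$$|Z|\le\rho_i\ell^2B^2\le n^{b+4\delta+o(1)}.$$

By (16) and Cauchy–Schwarz, $(\sigma\Pi)(Z)\le H(Z)\le(\ell^9|Z|/M)^{1/2}=o(1)$.

Let $f_0=(I-Q)\mathbf 1_{S_v\setminus Z}$. As $\|Q\mathbf 1_u\|_2^2=Q(u,u)$, the triangle inequality gives $\|Q\mathbf 1_{S_v\setminus Z}\|_2\le1/\ell$. Hence

$$f_0\perp U_0,\qquad\|f_0\|_\infty\le1+1/\ell,\qquad\|f_0\|_2^2\le B,\qquad(\pi_v|_{S_v})f_0\ge\pi_v(S_v\setminus Z)-1/\ell.$$

**The part below $M$.** Reveal $u_1,\dots,u_p$ in turn, and write $F_j=f_0+\dots+f_j$. Before revealing $u_j$, let $U_j$ be the span of

- the space $U_0$ and the vectors $\pi_v|_{S_v}$ and $F_{j-1}$;
- the vectors $\pi_{u_1},\dots,\pi_{u_{j-1}}$;
- the vectors $\mathbf 1_u$ with $|F_{j-1}(u)|>1/\ell$.

Then let $f_j$ attain the maximum defining $\phi_{U_j,D_i}(\pi_{u_j})$.

The vector $f_j$ is orthogonal to $F_{j-1}$, and it vanishes wherever $|F_{j-1}|>1/\ell$. By induction,

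$$\|F_j\|_2^2\le B+jD_i\le D',\qquad\|F_j\|_\infty\le1+1/\ell.$$

In particular, $\dim U_j\le\rho_i/2+3+2B+\ell^2D'\le\rho_i$. Given $\mathcal H$, the node $u_j$ has law $\mu_M$ and is independent of $U_j$. So the definition of $\Lambda_i$ gives

$$\mathbb E_n[\pi_{u_j}f_j\mid\mathcal H]\ge\Lambda_i.$$

The cross terms in $\tilde\pi_vF_p$ have mean zero. By construction, $(\pi_v|_{S_v})f_j=0$ for $j\ge1$, and $\pi_{u_j}f_{j'}=0$ for $j'>j$. For $j'<j$, averaging $\pi_{u_j}f_{j'}$ over $u_j$ gives $(\mu_M\Pi)f_{j'}=0$.

The vector $F_p/(1+1/\ell)$ is admissible for $\phi_{U,D'}$. Collecting the estimates,

$$\mathbb E_n[\phi_{U,D'}(\pi_v)\mid\mathcal H]\ge1-\pi_v([M])+\Lambda_i\pi_v([M])-\pi_v(Z)-2\mathbf P_v[\tau>t]-2/\ell.$$

Average over $v$, using (16) and $\sigma([M])=o(1)$. Uniformly in $U$, this gives

$$\mathbb E_n[Y_U\mid\mathcal H]\ge1-e^{-\lambda\delta}+e^{-\lambda\delta}\Lambda_i-o(1). \tag{17}$$

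### C.3 The union bound (Step 3)

We use McDiarmid's inequality [14]. If changing the $j$th of several independent variables changes a function $Y$ by at most $d_j$, then $\mathbb P[Y\le\mathbb EY-s]\le\exp(-2s^2/\sum_jd_j^2)$.

Given $\mathcal H$, $Y_U$ is a function of the independent heads of the crossing edges. By (5), changing the head of an edge $e$ with tail $u$ changes $Y_U$ by at most $2\sum_{v>M}\sigma(v)c_{v,e}\le2H(u)/m$. By (16), the squares of these bounds sum to at most $4\ell^9/M$. Therefore

$$\mathbb P_n\big[Y_U\le\mathbb E_n[Y_U\mid\mathcal H]-1/\ell\ \big|\ \mathcal H\big]\le\exp\big(-M/(2\ell^{11})\big).$$

Every member of $\mathcal N=\mathcal N(\rho_{i+1},D_{i+1})$ has dimension at most $\rho_i/2$. By (14) and $h\le1$,

$$\log|\mathcal N|\le n^{b+h(1+\delta)(i+1)\delta+o(1)}\le n^{b+(i+2)\delta+o(1)}=o(M/\ell^{11}).$$

So w.h.p. every $U\in\mathcal N$ has $Y_U$ at least the right side of (17), less $1/\ell$. Lemma 8 transfers this to $\phi_{U,D_{i+1}}$ for all $U$ of dimension at most $\rho_{i+1}$, with a loss of $9\sqrt{3/\ell}$. This proves (15).

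Since $\Lambda_0\ge0$ and $J$ is constant, (15) gives w.h.p.

$$\Lambda_J\ge1-e^{-\lambda J\delta}-o(1)=1-w(y_0)-o(1)>\epsilon.$$

Lemma 2 follows, because $\rho_J=n^b$ and $\phi_{U,D}(\pi_v)\le\operatorname{dist}(\pi_v,U)$. ∎

## D Other proofs

### D.1 The common part of the PPR vectors

Fix a small $\eta>0$. For $0\le y\le1-\eta$, put

$$\nu_y=(\mu_{n^{y+\eta}}\Pi)|_{[n^y]}.$$

This vector is determined by the edges out of $[n^{y+\eta}]$.

**Lemma 9.** *Let $S\subset V_n\cap[n^x,3n^x]$ be deterministic, and let $\pi_S$ be the average of its PPR vectors. If $x\ge y+2\eta$ and $|S|\,n^{h(x-y-2\eta)}\ge n^{y+\eta}$, then very likely*

$$\|\pi_S-e^{-\lambda(x-y)}\nu_y\|_1\le1-e^{-\lambda(x-y)}+O(\eta).$$

*Proof.* Cut at $M=n^{y+\eta}$, and put $t=\lfloor\chi(x-y-2\eta)\ell\rfloor$. Let $c_e$ be the average of $c_{v,e}$ over $v\in S$. Let $c'_e$ be the part of $c_e$ coming from walks with $\tau_{[M]}>t$. By Lemma 3, $\mathbb E_n\sum_e(c_e-c_e')\le n^{-\gamma}$ for some $\gamma>0$.

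Start two walks independently and uniformly in $S$. If both cross by the same edge after more than $t$ steps, then they either merge above $M$ or share their start and their first $t$ edges. By Lemma 4(a),

$$n^y\,\mathbb E_n\sum_e(c_e')^2\le n^y\Big(\frac{m^{-t}}{|S|}+\frac{3\ell^4}M\Big)\le(m+3\ell^4)n^{-\eta}.$$

Given $\mathcal H_M$, the vectors $\pi_{u_e}|_{[n^y]}$ are independent, with mean $\nu_y$ and Euclidean norm at most 1. By Cauchy–Schwarz,

$$\mathbb E_n\Big\|\sum_ec_e'\big(\pi_{u_e}|_{[n^y]}-\nu_y\big)\Big\|_1\le\Big(n^y\,\mathbb E_n\sum_e(c_e')^2\Big)^{1/2}\le n^{-\eta/3}.$$

By (5), it is thus very likely that $\|\pi_S|_{[n^y]}-\pi_S([M])\nu_y\|_1\le\eta$. By Lemma 3, both $\pi_S([M])$ and $\pi_S([n^y])$ very likely equal $e^{-\lambda(x-y)}+O(\eta)$. The claim follows. ∎

**Lemma 10.** *(a) If $\epsilon>1-\Gamma(b)$, then w.h.p. $\max_v\operatorname{dist}(\pi_v,U_{K_b})<\epsilon$, where $K_b$ is the set in (3).*

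*(b) If $\epsilon>\epsilon_*$, then w.h.p. some subspace $U$ of bounded dimension satisfies $\max_v\operatorname{dist}(\pi_v,U)<\epsilon$.*

*Proof.* Put $C=2+1/h$, and consider a node $v=n^z$.

(a) Let $U_v=U_{K_b\cap[v]}$, and let $y_*$ attain the maximum defining $\Gamma(b)$. We show that very likely

$$\operatorname{dist}(\pi_v,U_v)\le1-\Gamma(b)+O(\eta). \tag{18}$$

Lemma 5, applied to (8) with $\eta$ small, then gives (a).

Since $[n^b]\subset K_b$, we may assume $z>b$. The matrix $\Pi$ is triangular and invertible, so $U_v$ contains every vector supported on $[n^b]$. Put $y=y_*-(1-z)-C\eta$.

If $y\le b$, then $z-b\le1-y_*+C\eta$. Lemma 3 bounds the distance by $1-w(y_*)+O(\eta)$, which implies (18).

If $y>b$, then $y_*\le\kappa_*$, and so $y\le y_*\le h(1-y_*)$. Hence $h(z-y-2\eta)\ge y+\eta$, and Lemma 9 applies to $\{v\}$. Next put $x=y+(y-b)/h+C\eta$, so that $z-x\ge b/h$. Choose $j$ with $n^x\le2^j<2n^x$, and let $S$ be the set of integers in $[2^j,2^j+n^b)$. Then $S\subset K_b\cap[v]$, and Lemma 9 applies to $S$ as well. By the triangle inequality, very likely

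$$\|\pi_v-e^{-\lambda(z-x)}\pi_S\|_1\le1-e^{-\lambda(z-y)}\big(2-e^{\lambda(x-y)}\big)+O(\eta).$$

Since $z-y=1-y_*+C\eta$ and $x-y\le(y_*-b)/h+C\eta$, this gives (18).

(b) Let $U_v$ be spanned by $\mathbf 1_1$ and the vectors $\nu_y$ with $y\in\{0,\eta,2\eta,\dots\}$ and $n^{y+\eta}\le v$. Then $\dim U_n\le1+1/\eta$.

Let $y$ be the largest integer multiple of $\eta$ not exceeding $z-(1-\kappa_*)-C\eta$. If $y\ge0$, then $h(z-y-2\eta)\ge\kappa_*+\eta\ge y+\eta$, and we apply Lemma 9 to $\{v\}$. If $y<0$, then $z<1-\kappa_*+C\eta$, and we apply Lemma 3 to $\pi_v(1)$.

In both cases, very likely $\operatorname{dist}(\pi_v,U_v)\le\epsilon_*+O(\eta)$. Lemma 5 completes the proof. ∎

### D.2 The in-degree rule

**Lemma 11.** *Let $K$ consist of the $\lceil n^b\rceil$ nodes of highest in-degree.*

*(a) If $\epsilon>1-w(b)$, then w.h.p. $\|\pi_v-\hat\pi_v\|_1<\epsilon$ for all $v$.*

*(b) If $\epsilon<1-w(b)$, then w.h.p. at least $n/4$ nodes satisfy $\operatorname{dist}(\pi_v,U_K)>\epsilon$.*

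*Proof.* For $y\in(0,1)$, let $S_y=\{u\le n^y:\psi_u\ge1/(u\ell)\}$. This set contains node 1, and the sum of $\psi_u$ over $[n^y]\setminus S_y$ is at most 2.

Under $\mathbb P_n$, the in-degree of $u$ is a sum of independent Bernoulli variables. By (4), its mean is at most $\ell^4(n/u)^{1-\chi}$. For $u\in S_y$, its mean is at least $\ell^{-2}(n/u)^{1-\chi}$. Fix $y<y'<1$ and apply Chernoff's bound at the threshold $n^{(1-\chi)(1-(y+y')/2)}$. It follows that w.h.p. every node of $S_y$ has larger in-degree than every node above $n^{y'}$.

(a) Choose $y\in(0,b)$ with $\epsilon>1-w(y)$, and take $y'=b$. Then w.h.p. $S_y\subset K$.

The time $\tau_{S_y}$ is at most the number of visits to nodes outside $S_y$. This is a sum of independent Bernoulli variables with mean at most $\chi(1-y)\ell+o(\ell)$. As in Lemma 3, for each $v$ it is very likely that

$$1-\mathbf E_v(1-\alpha)^{\tau_{S_y}}\le1-w(y)+O(\eta).$$

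The left side minus the right side satisfies the hypotheses of Lemma 5. Since $\tau_K\le\tau_{S_y}$, (2) gives (a) for small $\eta$.

(b) Choose $b<y<y'<1$ with $\epsilon<1-w(y')$. By (4), the sum of $\psi_u$ over nodes of $S_y$ above $n^{(b+y)/2}$ is at least 1. Hence $|S_y|\ge n^{(b+y)/2}/\ell^2\ge\lceil n^b\rceil$, and w.h.p. $K\subset[n^{y'}]$.

Every vector in $U_K$ is then supported on $[n^{y'}]$. By Lemma 3 and Markov's inequality, w.h.p. at least half of the nodes $v>n/2$ satisfy $\pi_v((n^{y'},n])>\epsilon$. ∎

### D.3 Proofs of Claim 1 and the theorems

*Proof of Claim 1.* Continuity is clear. If $b<b'$ and $y$ attains $\Gamma(b)$, then $\max\{y,b'\}$ is admissible for $b'$ and gives a strictly larger value.

Writing $s=y-b$, we have

$$\Gamma(b)=w(b)\max_{0\le s\le(\kappa_*-b)_+}\big(2e^{\lambda s}-e^{\lambda s(1+1/h)}\big).$$

The derivative in $s$ has the sign of $2-(1+1/h)e^{\lambda s/h}$. So $\Gamma(b)>w(b)$ if $h>1$ and $b<\kappa_*$, and $\Gamma(b)=w(b)$ otherwise. Thus $d(\epsilon)\le\kappa(\epsilon)$, with strict inequality exactly when $h>1$ and $0<\kappa(\epsilon)<\kappa_*$. This is the stated range. ∎

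*Proof of Theorems 1 and 2.* Subtracting $\alpha\mathbf 1_v$ changes a distance by at most $\alpha=o(1)$. All conditions on $\epsilon$ in the lemmas are strict, so we may apply them with $\epsilon$ slightly perturbed to absorb this change.

If $\Delta_n(\epsilon)\le n^b$, add the badly approximated nodes to an optimal hub set. This gives at most $n^b$ hubs that approximate every PPR vector within $\epsilon+\alpha$. For $0<b<d(\epsilon)$, Lemma 1 excludes this w.h.p. For $b>d(\epsilon)$, Lemma 10(a) gives $\Delta_n(\epsilon)\le|K_b|=O(n^b\ell)$ w.h.p. Hence $\Delta_n(\epsilon)=n^{d(\epsilon)+o(1)}$.

For $b>\kappa(\epsilon)$, Lemma 11(a) gives $\Delta_n^{\deg}(\epsilon)\le\lceil n^b\rceil$ w.h.p. For $0<b<\kappa(\epsilon)$, Lemma 11(b) shows that w.h.p. the $j$ nodes of highest in-degree have cost at least $n/4$ for every $j\le n^b$. Hence $\Delta_n^{\deg}(\epsilon)=n^{\kappa(\epsilon)+o(1)}$. With Claim 1, this proves Theorem 1.

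If $h\le1$ and $\epsilon<\epsilon_*$, then $\kappa(\epsilon)>\kappa_*$. Lemma 2 gives $R_n(\epsilon)>n^b$ w.h.p. for every $b\in(\kappa_*,\kappa(\epsilon))$. The matching upper bound follows from $R_n\le\Delta_n$. For $\epsilon>\epsilon_*$, Lemma 10(b) shows that the rank is bounded w.h.p. This proves Theorem 2. ∎
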